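# A short convergence proof for inexact cutting planes in semi-infinite variational inequalities with bounded relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, Wu and Birbil introduced an inexact cutting plane method for variational inequalities whose linear constraints depend continuously on an index in a compact set. We give a short proof of their convergence theorems. If the initial relaxation is bounded, the method stops after finitely many steps for every positive tolerance. If the mapping is also continuous on that relaxation, every cluster point of the outputs, as the tolerance tends to zero, is a solution. Termination follows from one decreasing sequence of compact sets, with no subsequence, distance estimate or comparison of two iterates. The same sets yield the convergence theorem for the discretization method with a continuous mapping and bounded iterates.

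**Keywords** Semi-infinite variational inequality · Inexact cutting plane method · Discretization · Nested compact sets

## 1 Introduction

Given a nonempty set $C\subset R^n$ and a mapping $F:R^n\to R^n$, the variational inequality $\mathrm{VI}(C,F)$ asks for a point $x^*\in C$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\text{for all } y\in C. \tag{1.1}$$

Throughout, $T\subset R^1$ is nonempty and compact, $u:T\to R^n$ and $\lambda:T\to R^1$ are continuous, and

$$c(x,t)=\langle u(t),x\rangle-\lambda(t),\qquad X=\{x\in R^n\mid c(x,t)\le 0\text{ for all }t\in T\}. \tag{1.2}$$

We assume that $X$ is nonempty and, following Fang, Wu and Birbil [3], write $\mathrm{LSIVI}(X,F)$ for the variational inequality on $X$.

The main result of [3] is the convergence of an inexact cutting plane method. The method approximately solves a relaxation with finitely many constraints, then adds any constraint violated by more than a tolerance $\delta$. For bounded relaxations, it terminates for each $\delta>0$ [3, Theorem 2]. If $F$ is also continuous on the relaxations, a subsequence of the outputs converges to a solution as $\delta\to0$ [3, Theorem 3]. A discretization method is treated by a separate argument [3, Theorem 1].

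Methods of this type go back to Kelley [5] and, for semi-infinite programs, to Blankenship and Falk [1]. See [7] for discretization methods and [2] for outer approximation of variational inequalities. The termination and convergence proofs known to us take one of two routes. The first extracts convergent subsequences of iterates and indices and passes to the limit in both [3, 9]. The second shows, through a Lipschitz constant or uniform continuity, that deep cuts keep the iterates or the indices apart. It then finishes with a Cauchy subsequence [4, 5] or a packing bound [6, Sect. 5.2], [10].

Here we use neither route. The idea is that *a cutting plane method is a discretization method for the closure of its own indices*. The pairs consisting of a surviving point and a deeply violated index in that closure form a decreasing sequence of compact sets with empty intersection. One of these sets is therefore empty, and no further cut is possible.

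Both ingredients have precedents. Nested compact sets are used in this way in the textbook proof of Dini's theorem [8, Theorem 7.13]. The observation that a point satisfying all the cuts also satisfies their limits occurs in the proof of [3, Theorem 2]. Our contribution is to combine them so that the other steps become unnecessary. The three convergence theorems themselves belong to [3], and we keep their numbering.

Section 2 fixes notation and proves two elementary facts. Section 3 contains the key lemma and applies it to discretization. Section 4 proves the cutting plane theorems and compares the proof with earlier ones. Section 5 gives two examples concerning the assumptions, and Sect. 6 concludes.

## 2 Preliminaries

Both methods use finite sets $T_1\subset T_2\subset\cdots\subset T$ and the relaxations

$$X_k=\{x\in R^n\mid c(x,t)\le0\text{ for all }t\in T_k\}. \tag{2.1}$$

These sets are closed, and $X\subset X_{k+1}\subset X_k$.

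**Definition 1** A *$\Delta$-solution* of $\mathrm{VI}(X_k,F)$ is a point $x\in X_k$ with $F(x)^T(y-x)\ge-\Delta$ for all $y\in X_k$.

**Definition 2** A point $z\in X_1$ is *$\delta$-accurate* if

$$c(z,t)\le\delta\ \text{ for all }t\in T,\qquad F(z)^T(y-z)\ge-\delta\ \text{ for all }y\in X. \tag{2.2}$$

The first fact is Cantor's intersection theorem.

**Proposition 1** *If compact sets $K_1\supset K_2\supset\cdots$ in a Euclidean space have empty intersection, then $K_k$ is empty for all large $k$.*

*Proof* Their complements form an increasing open cover of $K_1$, so one of the complements contains $K_1$. □

The second is the usual passage to the limit, which also ends the proofs in [3].

**Proposition 2** *Let $F$ be continuous on $X_1$ and let $\{z^j\}\subset X_1$ be bounded. Suppose that, for each $\delta>0$, all but finitely many $z^j$ are $\delta$-accurate. Then $\{z^j\}$ has a cluster point, and every cluster point solves $\mathrm{LSIVI}(X,F)$.*

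*Proof* A bounded sequence has a cluster point. Any cluster point lies in $X_1$ and, by continuity, satisfies (2.2) for every $\delta>0$. Hence it satisfies (2.2) with $\delta=0$, which says that it is a solution. □

## 3 Discretization approach for LSIVI(X, F)

The following lemma does not require the union of the sets $T_k$ to be dense in $T$. This is why it will apply to cutting planes as well.

**Lemma 1** *Let $T_1\subset T_2\subset\cdots\subset T$, and let $T_\infty$ be the closure of their union. For every compact $B\subset R^n$ and every $\delta>0$, the set*

$$V_k=\{(x,t)\in(B\cap X_k)\times T_\infty\mid c(x,t)\ge\delta\} \tag{3.1}$$

*is empty for all large $k$.*

*Proof* The sets $V_k$ are compact and decreasing. If $x$ lies in every $X_k$, then $c(x,\cdot)\le0$ on $\bigcup_kT_k$, and so on its closure $T_\infty$. Thus $\bigcap_kV_k=\emptyset$, and Proposition 1 applies. □

In the discretization method the sets $T_k$ are chosen in advance. The mesh condition imposed in [3] implies that their union is dense in $T$.

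**Theorem 1** *Let $\bigcup_kT_k$ be dense in $T$, let $F$ be continuous on $X_1$, and let $x^k$ solve $\mathrm{VI}(X_k,F)$. If $\{x^k\}$ is bounded, then it has a cluster point, and every cluster point solves $\mathrm{LSIVI}(X,F)$.*

*Proof* Fix $\delta>0$ and a closed ball $B$ containing $\{x^k\}$. Since $T_\infty=T$, Lemma 1 shows that $x^k$ satisfies the first inequality of (2.2) for all large $k$. It satisfies the second because $X\subset X_k$. Now apply Proposition 2. □

## 4 Inexact cutting plane approach for LSIVI(X, F)

We restate the two algorithms of [3] in the present notation.

**Algorithm 1**

*Step 0.* Choose $\delta>0$, $\Delta_1>0$, $\varepsilon\in(0,1)$ and a finite set $T_1\subset T$. Put $k=1$.

*Step 1.* Compute a $\Delta_k$-solution $x^k$ of $\mathrm{VI}(X_k,F)$.

*Step 2.* Test whether $c(x^k,t)>\delta$ for some $t\in T$.

- (i) If so, let $t_k$ be any such index. Put $T_{k+1}=T_k\cup\{t_k\}$ and $\Delta_{k+1}=(1-\varepsilon)\Delta_k$, increase $k$ by one, and return to step 1.
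- (ii) If not, and $\Delta_k>\delta$, replace $\Delta_k$ by $(1-\varepsilon)\Delta_k$ and return to step 1.
- (iii) If not, and $\Delta_k\le\delta$, stop with output $x^k$.

As in [3], the relaxations are assumed bounded, and procedures for steps 1 and 2 are taken as given. An analytic center method is proposed there for step 1. The results below hold for every admissible choice of $x^k$ and $t_k$, so they need no interior point or monotonicity assumption.

**Theorem 2** *If $X_1$ is bounded, then Algorithm 1 stops after finitely many steps, and its output is $\delta$-accurate.*

*Proof* Suppose that case (i) occurs infinitely often, and take $B=X_1$ in (3.1). At the $k$th cut we have $x^k\in X_k$, $t_k\in T_{k+1}\subset T_\infty$ and $c(x^k,t_k)>\delta$. Thus $(x^k,t_k)\in V_k$ for every $k$, contrary to Lemma 1.

Case (ii) also occurs only finitely often, since it requires $\Delta_k>\delta$ and every return to step 1 multiplies the current value by $1-\varepsilon$. Hence case (iii) is reached. There $c(x^k,\cdot)\le\delta$ on $T$, $\Delta_k\le\delta$ and $X\subset X_k$, which gives (2.2). □

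The second algorithm repeats the first with positive tolerances $\delta_l\to0$, keeping all the cuts.

**Algorithm 2**

*Step 0.* Put $l=1$ and carry out steps 0 and 1 of Algorithm 1 with $\delta=\delta_1$.

*Step 1.* Run Algorithm 1 from its step 2, with $\delta=\delta_l$ and the current $k$, $T_k$, $\Delta_k$ and $x^k$. Record the output as $z^l$.

*Step 2.* If $z^l\in X$ and $z^l$ solves $\mathrm{VI}(X_k,F)$ exactly, stop. Otherwise increase $l$ by one and return to step 1.

The recorded point $z^l$ is denoted by $x^{k_l^*}$ in [3].

**Theorem 3** *Let $X_1$ be bounded, let $F$ be continuous on $X_1$, and let $0<\delta_l\to0$. Then Algorithm 2 either stops at a solution of $\mathrm{LSIVI}(X,F)$ or records an infinite sequence $\{z^l\}$. In the latter case the sequence has a cluster point, and every cluster point solves $\mathrm{LSIVI}(X,F)$.*

*Proof* Each execution of step 1 is a run of Algorithm 1 on a bounded set $X_k\subset X_1$, with its first $\Delta_k$-solution already supplied. By Theorem 2, it ends with a $\delta_l$-accurate point $z^l\in X_1$. If Algorithm 2 stops, its last point is a solution because $X\subset X_k$. Otherwise Proposition 2 applies to $\{z^l\}$. □

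This completes the proof of the main result. The substance of every proof of it is to show that there are finitely many cuts, so we compare the arguments at that step.

- The proof in [3] extracts a convergent subsequence of the pairs $(x^k,t_k)$. An inner argument by contradiction shows that the limit point satisfies the selected cuts, and two further limits give incompatible inequalities.
- The separation proof starts from $c(x^k,t_k)-c(x^j,t_k)>\delta$ for $j>k$. It converts this into $\|x^k-x^j\|>\delta/\max_{t\in T}\|u(t)\|$, and then rules out an infinite separated sequence by compactness or volume [5, 6].
- The present proof checks the membership $(x^k,t_k)\in V_k$. The lemma that excludes it also proves the discretization theorem, so that theorem needs no feasibility argument of its own.

The separation argument can also be compressed into a few lines, so the gain over it is in the number of ingredients rather than in length. Its packing version gives an explicit bound on the number of cuts. Our argument gives no such bound, and none is asserted in Theorems 2 and 3 of [3].

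Finally, [3, Theorem 4] concerns a correction of an approximate solution and plays no part in the convergence results. We do not reprove it, because its conclusion fails whenever its hypotheses hold. Those hypotheses provide numbers $a>0$ and $0<\delta'\le\delta^*<\gamma$, a point $x^s$ with $c(x^s,\cdot)\le\delta'$, and a vector $\bar x$. With $S=\{t\in T\mid c(x^s,t)\ge-\gamma\}$, they require

$$\langle u(t),\bar x\rangle\ge a\ \text{ on }S,\qquad \langle u(t),\bar x\rangle\ge-a\ \text{ on }T\setminus S,\qquad F(x)^T\bar x\ge a\ \text{ on }X. \tag{4.1}$$

Put $y_r=x^s-(r/a)\bar x$. The asserted solution is $y_{\delta^*}$. For $\delta^*\le r\le\gamma$ we have $c(y_r,t)\le\delta'-r\le0$ on $S$ and $c(y_r,t)<r-\gamma\le0$ on $T\setminus S$, so $y_r\in X$. But

$$F(y_{\delta^*})^T(y_\gamma-y_{\delta^*})\le-(\gamma-\delta^*)<0, \tag{4.2}$$

so $y_{\delta^*}$ is not a solution.

## 5 Examples

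Theorem 3 places two assumptions on $X_1$ rather than on $X$. Boundedness of the relaxations is stated in [3], and continuity of $F$ on them is used there when passing to the limit. The following examples show that neither assumption can be made on $X$ alone.

*Example 1* Let $T=[0,2\pi]$, $u(t)=(\cos t,\sin t)$, $\lambda\equiv1$ and $F\equiv0$. Then $X$ is the unit disc, and every point of $X_k$ solves $\mathrm{VI}(X_k,F)$. Put $t_k=1-2^{-k}$ for $k\ge0$. For $k\ge1$, let $T_k=\{t_0,\dots,t_{k-1}\}$ and

$$x^k=r_k(-\sin t_{k-1},\cos t_{k-1}),\qquad r_k=\frac{2+\delta}{\sin 2^{-k}}.$$

The function $c(x^k,t)=r_k\sin(t-t_{k-1})-1$ is negative on $T_k$ and equals $1+\delta$ at $t_k$. This is an infinite run of Algorithm 1, although $X$ is bounded.

*Example 2* Let $n=1$, $T=[-1,1]$, $c(x,t)=tx-1$ and $T_1=\{-1/2,1/2\}$, so that $X=[-1,1]$ and $X_1=[-2,2]$. Let $F=1$ on $X$ and $F=0$ elsewhere. The restriction of $F$ to $X$ is continuous, and the only solution is $-1$.

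Start with $\Delta_1=1$, and take $\varepsilon=1/2$ and $\delta_l=2^{1-l}$. Let each subproblem return the exact solution $1+\Delta_1/2$, using the current value of $\Delta_1$. Algorithm 2 then makes no cut and records $z^l=1+2^{-l}$. The limit $1$ is not a solution.

The same run is admissible for $F\equiv0$, so the counter $k$ can remain bounded even for a continuous mapping. For this reason our proof uses the bound $\Delta_k\le\delta_l$. The bound $(1-\varepsilon)^{k-1}\Delta$ used in [3], where $\Delta$ is the initial accuracy, need not tend to zero.

## 6 Conclusion

We have derived the three convergence theorems of Fang, Wu and Birbil from one lemma on nested compact sets. For a dense grid, the lemma gives subsequential convergence of bounded discretized solutions when the mapping is continuous. For the indices generated by the cutting plane method, it gives finite termination when the initial relaxation is bounded. Subsequential convergence of that method then follows from continuity of the mapping on the initial relaxation.
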